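# Locality Sensitive Hashing from $m$ Measurements: The Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to speed up locality-sensitive hashing (LSH) is to let each hash function use only $m$ numbers: sampled coordinates of the input, or coordinates of a linear transform of it. We determine what this costs under the $l_2$ norm, including leading constants. With $m$ linear measurements in dimension $n\ge m^2$, the best exponent for approximation ratio $c$ is
$$\frac1{c^2}+(\gamma_c+o(1))\Big(\frac{\ln m}{m}\Big)^{2/3},\qquad \gamma_c=(1-c^{-2})(c^{-2}+c^{-4})^{1/3}.$$
This improves the known upper bound $1/c^2+O(m^{-1/2})$ and shows that no partition of $\mathbb R^m$ beats ball carving, even in the second-order term. With $m=o(n)$ raw coordinates, read adaptively or not, the best exponent is $(1+o(1))\sqrt{2n/(\pi m)}/c$ as $m$ grows. We also find, up to a constant factor, the optimal tradeoff between the two collision probabilities of an unrestricted Euclidean family. The main tools are two differential inequalities for the heat content of a set.

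## 1 Introduction

Approximate nearest neighbor (ANN) search asks for a data point whose distance to a query is within a factor $c$ of the smallest. In high dimension, the main technique with provable guarantees is LSH (Indyk and Motwani, 1998). Near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. A query on $N$ points then inspects about $N^\rho$ hash tables, where $\rho=\ln(1/p_1)/\ln(1/p_2)$.

Under the $l_2$ norm, E2LSH (Datar et al., 2004) quantizes one Gaussian projection and has $\rho\approx1/c$. Andoni and Indyk (2006) project to $\mathbb R^m$ and partition it by balls, which gives $\rho\le 1/c^2+O(\log m/\sqrt m)$. Chandrasekaran et al. (2018) obtain $1/c^2+O(1/\sqrt m)$ with lattices. The limit $1/c^2$ is optimal for data-independent hashing (O'Donnell et al., 2014, improving Motwani et al., 2007). Data-dependent hashing can do better (Andoni and Razenshteyn, 2015) and is outside our scope.

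Since hash evaluation is expensive, fast schemes limit what each function reads. Dasgupta et al. (2011) sample coordinates after a Hadamard transform. FastLSH (Tan et al., 2023) samples $m$ raw coordinates and projects them. Its authors study how $m$ affects the collision probability, and argue that a small $m$ preserves the LSH property.

This raises a question about all such schemes: *what is the best guarantee of a hash function that reads $m$ numbers?* We know of no earlier lower bound in terms of $m$. The closest result is that of Andoni et al. (2015), which concerns the number of buckets of a spherical hash when far points are orthogonal.

**Our Contribution:** We answer the question for transformed and for raw coordinates.

1. With $m$ linear measurements, the optimal exponent is $1/c^2+(\gamma_c+o(1))(\ln m/m)^{2/3}$ (Theorem 4.6). So $\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$ measurements are necessary and sufficient to come within $\varepsilon$ of $1/c^2$. The previous sufficient number was $O(\varepsilon^{-2})$. The lower bound covers every linear preconditioner, every lattice and every other partition.
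2. With no restriction on the hash function, the largest possible $p_1$ is $\Theta_c\big(p_2^{1/c^2}(\ln(1/p_2))^{-(1-1/c^2)/2}\big)$ (Theorem 4.5). This is the sharp Euclidean form of the bound of O'Donnell et al.
3. With $m$ raw coordinates, the optimal exponent is $(1+o(1))\sqrt{2n/(\pi m)}/c$ (Theorem 5.1). Thus for fixed $c$ and $m=o(n)$, neither FastLSH nor any other sampling scheme is locality sensitive on all of $\mathbb R^n$.

## 2 Preliminaries

We write $\|\cdot\|$ for the $l_2$ norm, $G$ for a standard Gaussian vector, and $\phi,\Phi$ for the standard normal density and distribution function. The symbol $\asymp$ hides absolute constant factors. Hash functions have countable range, and all objects are assumed measurable.

### 2.1 Locality Sensitive Hashing

**Definition 2.1.** Let $c>1$ and $p_1,p_2\in(0,1)$. A distribution $\mathcal H$ over functions on $\mathbb R^n$ is *$(1,c,p_1,p_2)$-sensitive* if, for all $v,v'\in\mathbb R^n$:

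- $\|v-v'\|\le1$ implies $\Pr[h(v)=h(v')]\ge p_1$;
- $\|v-v'\|\ge c$ implies $\Pr[h(v)=h(v')]\le p_2$.

Its *exponent* is $\rho=\ln(1/p_1)/\ln(1/p_2)$. The family is useful only if $\rho<1$.

### 2.2 Hash Functions That Read $m$ Numbers

**Definition 2.2.** A function $h$ has *rank at most $m$* if every bucket $B=h^{-1}(b)$ has an $m$-dimensional subspace $E_B$ such that membership in $B$ depends only on the orthogonal projection onto $E_B$. Let $\rho_{\rm rank}(c,m,n)$ be the infimum of the exponents of families of such functions.

Any function of $m$ fixed coordinates of $Mv$ has rank at most $m$, whatever the matrix $M$. The subspace may vary with the bucket. So adaptive measurements are also covered, provided the hash value records which measurements were made.

**Definition 2.3.** A function makes *$m$ probes* if it is computed by reading at most $m$ coordinates of its input, where each choice may depend on the values already read. Let $\rho_{\rm probe}(c,m,n)$ be the corresponding infimum.

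Neither definition limits the computation performed on the numbers read.

### 2.3 Heat Content

A *mixture* in $\mathbb R^m$ is a measure $\pi$ on bounded sets $A\subset\mathbb R^m$ of positive volume, normalized by $\int|A|\,d\pi=1$. Put
$$u_{A,t}(x)=\Pr[x+\sqrt t\,G\in A],\qquad Q(t)=\iint u_{A,t}(x)^2\,dx\,d\pi(A).$$
By the semigroup property, $Q(t)=\int\!\int_A u_{A,2t}\,dx\,d\pi$. This is the probability that a random point of a random set stays in that set after an $\mathcal N(0,2tI)$ step. Define
$$g=-\ln Q,\qquad \kappa(t)=t\,g'(t),\qquad a(t)=g(t)-t\,g'(t).$$
Thus $a(t)$ is the intercept of the tangent to $g$ at $t$.

**Fact 2.4.** The function $g$ is smooth, increasing and concave, with $g(0+)=0$. Hence $a$ is nonnegative and nondecreasing, with $a'=-tg''$. For $\tau>1$,
$$g(1/\tau)=\frac{g(1)}\tau+\frac1\tau\int_{1/\tau}^1\frac{a(t)}{t^2}\,dt. \tag{1}$$

Indeed, Plancherel's theorem writes $Q(t)=\int e^{-t\|\xi\|^2}d\nu(\xi)$ for a probability measure $\nu$ with no atom at $0$. Identity (1) follows from $(g/t)'=-a/t^2$.

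The $1/c^2$ bound of O'Donnell et al. amounts to using $a\ge0$ in (1). Our task is to find how large $a$ must be.

## 3 LSH via Few Measurements

### 3.1 The LSH Function Families

**Ball carving.** This is the family of Andoni and Indyk (2006), based on the partition of Charikar et al. (1998). Only its analysis here is new. Draw an $m\times n$ standard Gaussian matrix $M$, and a unit-rate Poisson process of centers in $\mathbb R^m$ with arrival times in $[0,\infty)$. The hash value of $v$ is the earliest center within distance $W$ of $Mv$. This function has rank at most $m$.

**Signed sampling.** Draw independent uniform indices $i_1,\dots,i_m$, independent uniform signs $\epsilon_1,\dots,\epsilon_m$, and a uniform $b\in[0,w]$. Set
$$h(v)=\Big\lfloor\frac{\sum_{k=1}^m\epsilon_kv_{i_k}+b}{w}\Big\rfloor. \tag{2}$$
This is FastLSH with signs in place of Gaussian weights. It makes $m$ probes.

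### 3.2 ANN Search Using These Families

The usual index concatenates independent functions until the far collision probability is at most $1/N$. It then builds a number of tables inversely proportional to the near collision probability. Concatenation preserves $\rho$, so Theorems 4.6 and 5.1 give the best exponent of such an index for each kind of elementary function.

Theorem 4.5 applies to the concatenated function itself. In dimension $n\ge\ln^3N$, it shows that the optimal number of tables in this framework is
$$\Theta_c\big(N^{1/c^2}(\ln N)^{(1-1/c^2)/2}\big).$$

## 4 Theoretical Analysis

We first compute the collision probability of ball carving and express that of an arbitrary family as a heat content. We then bound the intercept $a$ from below and deduce the optimal exponent.

### 4.1 Probability of Collision

**Lemma 4.1.** The collision probability $p(s)$ of ball carving is a nonincreasing function of the distance $s$. Let $K=m^2s^2/(8W^2)$. For large $m$ and $1\le K\le m^{3/4}$,
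$$p(s)\asymp K^{-1/2}\exp\Big(-K+\frac{4K^3}{3m^2}\Big).$$

*Proof.* See Appendix A.1.

There is no term of order $K^2/m$. The curvature of the ball contributes $-K^2/m$, the fluctuation of the projected distance contributes $+K^2/m$, and the two cancel. This is why the convergence is faster than $m^{-1/2}$.

**Lemma 4.2.** Let $\mathcal H$ be a $(1,c,p_1,p_2)$-sensitive family on $\mathbb R^n$ of rank at most $m\le n$, with $L=\ln(1/p_2)\ge2$. Let $\tau$ be either of
$$\text{(i)}\ \ \frac{c^2}{1-2\sqrt{L/n}}\quad(\text{if } n>4L),\qquad\qquad \text{(ii)}\ \ \frac{c^2n}{n-m-1}\quad(\text{if } n\ge m+2).$$
Then some mixture in $\mathbb R^m$ satisfies $g(1)=L-1$ and $g(1/\tau)\le\ln(1/p_1)+1$.

*Proof.* See Appendix A.2.

### 4.2 The Optimal LSH Exponent

The first inequality says that in finite dimension $g$ must bend.

**Lemma 4.3.** For every mixture in $\mathbb R^m$ and every $t>0$,
$$t\,a'(t)=-t^2g''(t)\ \ge\ \frac{8\kappa(t)^3}{m\,(m+2\kappa(t))}.$$

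*Proof.* See Appendix A.4.

The second holds in every dimension.

**Lemma 4.4.** For every mixture and every $t>0$, we have $a(t)\ge\frac12\ln g(t)-3$.

*Proof.* See Appendix A.5.

Lemma 4.3 resembles the concavity of entropy power (Costa, 1985; Villani, 2000). Its proof combines a Bochner identity with the Euclidean case of the matrix Harnack estimate of Hamilton (1993). Lemma 4.4 rests on anti-concentration of $\ln u$, in the spirit of Eldan and Lee (2018) and Lehec (2016). The constants $8$ and $\frac12$ match the two correction terms of Lemma 4.1.

**Theorem 4.5.** Fix $c>1$. For all sufficiently large $L$ and all $n\ge L^3$, the supremum of the values $p_1$ for which a $(1,c,p_1,e^{-L})$-sensitive family on $\mathbb R^n$ exists is
$$\Theta_c\big(e^{-L/c^2}\,L^{-(1-c^{-2})/2}\big).$$

*Proof.* See Appendix A.6.

**Theorem 4.6.** Fix $c>1$. As $m\to\infty$, uniformly over $n\ge m^2$,
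$$\rho_{\rm rank}(c,m,n)=\frac1{c^2}+(\gamma_c+o(1))\Big(\frac{\ln m}m\Big)^{2/3},\qquad\gamma_c=(1-c^{-2})(c^{-2}+c^{-4})^{1/3}.$$
Ball carving attains this value.

*Proof.* See Appendix A.7.

The intermediate estimates of Chandrasekaran et al. (2018, Theorem 3.4 of the arXiv version) carry no polynomial prefactor. As printed, they would give $p_1=\Omega(p_2^{1/c^2})$ with $p_2\to0$. Theorem 4.5 excludes this, so such a prefactor must be missing there. The exponent in their main theorem is compatible with Theorem 4.6.

## 5 Extension to Raw Coordinate Sampling

Theorem 4.6 allows the input to be transformed first. Without that step, the loss depends on the ambient dimension.

**Theorem 5.1.** As $m\to\infty$ and $m/n\to0$, uniformly over $c>1$,
$$\rho_{\rm probe}(c,m,n)=(1+o(1))\,\frac1c\sqrt{\frac{2n}{\pi m}}.$$
Signed sampling attains this value as $w\to\infty$. The lower bound does not require $m\to\infty$.

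*Proof.* See Appendix A.8.

So for large $c$, the threshold for any LSH guarantee is $m\sim2n/(\pi c^2)$, and adaptivity does not lower it. The hard far pairs differ in a single coordinate. The theorem therefore does not conflict with the experiments of Tan et al., but it shows that their results depend on the data.

The proof uses the smoothing map from Neeman's (2014) surface area tester and a Gaussian version of the decision tree inequality of O'Donnell and Servedio (2007).

## 6 Conclusion

We determined the optimal exponent of Euclidean LSH with $m$ linear measurements to second order, and with $m$ raw coordinates to first order. Ball carving is optimal in the first model, and a signed variant of FastLSH in the second. Our bounds count the numbers read, not the time to process them; a direct implementation of ball carving still takes time exponential in $m$. We do not settle fully adaptive linear measurements whose choices are hidden from the hash value.

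# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

Let $T(y)$ be the fraction of the unit ball of $\mathbb R^m$ whose first coordinate exceeds $y$. Two points of $\mathbb R^m$ at distance $2Wy$ collide exactly when the earliest center in the union of their $W$-balls lies in the intersection. This has probability $T(y)/(1-T(y))\in[T(y),2T(y)]$, which is nonincreasing in $y$.

For inputs at distance $s$ we have $y^2=\beta z$, where $\beta=2K/m$ and $z\sim\chi^2_m/m$. So $p(s)$ is nonincreasing, and $p(s)\asymp\mathbb E\,T(\sqrt{\beta z})$.

**The cap.** We have $T(y)\asymp\sqrt m\int_y^1(1-x^2)^{(m-1)/2}dx$. Inserting the factor $x/y\ge1$ gives
$$T(y)\le C\,\frac{(1-y^2)_+^{m/2}}{y\sqrt m}\qquad(y>0).$$
For $m^{-1/2}\le y\le\frac12$, the reverse inequality holds with another constant. To see this, integrate only over $[y,\,y+1/(my)]$, where $x^2\le y^2+3/m$. Note that $y\sqrt m=\sqrt{2Kz}$.

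**The projection.** Put $\eta=m\beta/(2(1-\beta))$. Taylor expansion of $\frac m2\ln(1-\beta z)$ at $z=1$ gives
$$(1-\beta z)_+^{m/2}=(1-\beta)^{m/2}e^{-\eta(z-1)}e^{-R(z)}.$$
Here $R\in[0,\infty]$ by concavity, and $R(z)\le m\beta^2(z-1)^2$ when $z\le2$ and $\beta\le\frac14$.

For every nonnegative $F$, the gamma density satisfies
$$\mathbb E[e^{-\eta z}F(z)]=(1-\beta)^{m/2}\,\mathbb E\,F(\tilde z),\qquad \tilde z=(1-\beta)z.$$
We have $\mathbb E\,\tilde z^{-1/2}=O(1)$. By Chebyshev's inequality, $|\tilde z-1|\le\beta+2/\sqrt m$ with probability at least $\frac12$. On this event $\tilde z\in[\frac12,2]$, the lower bound on $T$ applies, and $R(\tilde z)=O(m\beta^4+\beta^2)=O(1)$. Therefore
$$p(s)\asymp K^{-1/2}(1-\beta)^me^{\eta}.$$
Finally,
$$m\ln(1-\beta)+\eta=-\frac{m\beta}2+\frac{m\beta^3}6+O(m\beta^4)=-K+\frac{4K^3}{3m^2}+O(1).\qquad\square$$

### A.2 Proof of Lemma 4.2

Take $h\sim\mathcal H$, $x\sim\mathcal N(0,R^2I_n)$ and $z\sim\mathcal N(0,2tI_n)$, all independent. Let $q(t)=\Pr[h(x)=h(x+z)]$. Put $t_1=1/(2n)$ and $t_2=\tau t_1$. We use that the median of $\chi^2_k$ lies in $[k-1,k]$.

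**Near pairs.** At time $t_1$ we have $\|z\|\le1$ with probability at least $\frac12$. Hence $q(t_1)\ge p_1/2$.

**Far pairs.** We claim $q(t_2)\le2p_2$.

In case (i), $\|z\|<c$ means $\chi_n^2<n-2\sqrt{nL}$. This has probability at most $e^{-L}=p_2$ (Laurent and Massart, 2000, Lemma 1), and the claim follows.

In case (ii), condition on $h$ and $x$, and let $B$ be the bucket of $x$. Collision depends only on the component of $z$ in $E_B$. The orthogonal component is independent of it and has norm at least $c$ with probability at least $\frac12$. So
$$q(t_2)/2\le\Pr[\,h(x)=h(x+z),\ \|z\|\ge c\,]\le p_2.$$

**The mixture.** Identify each $E_B$ isometrically with $\mathbb R^m$, and let $\omega$ be the density of $\mathcal N(0,R^2I_m)$. For a bucket $B$ and $\ell>0$, define the bounded set
$$A_{B,\ell}=\{y\in B\cap E_B:\ \omega(y)>\ell\}.$$
Let $\pi$ be obtained by averaging over $h$, summing over its buckets and integrating over $\ell$, with null sets discarded. Since $\int_0^\infty|A_{B,\ell}|\,d\ell=\Pr[x\in B]$, this is a mixture.

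Let $\bar x,\bar z$ be the projections of $x,z$ onto the subspace of the bucket of $x$. Integrating over $\ell$ gives
$$Q(t)=\mathbb E\Big[\mathbf 1\{h(x)=h(x+z)\}\,\min\Big(1,\frac{\omega(\bar x+\bar z)}{\omega(\bar x)}\Big)\Big].$$
The ratio is at least $\exp\big(-(2\|x\|\|z\|+\|z\|^2)/(2R^2)\big)$, which tends to $1$ in probability as $R\to\infty$. So for large $R$ we have $Q(t_1)\ge p_1/e$ and $Q(t_2)\le2p_2$.

By continuity, $g(t_0)=L-1$ for some $t_0\le t_2$. Then $g(t_0/\tau)\le g(t_1)\le\ln(1/p_1)+1$. Rescaling all sets by $t_0^{-1/2}$ and renormalizing $\pi$ makes $t_0=1$. $\square$

### A.3 Identities for the Heat Flow

Fix $t$, and write $u=u_{A,t}$ and $\psi=\ln u$. In A.3–A.5, $\mathbb E$ is the expectation over $(A,x)$ under the probability measure $u^2\,dx\,d\pi/Q(t)$. Define
$$X=\|\nabla\psi\|^2,\qquad V=\frac{\Delta u}{u}=\Delta\psi+X,\qquad Z=V+X.$$
Since $\partial_tu=\frac12\Delta u$, we have $Q'=\iint u\Delta u=-\iint\|\nabla u\|^2$ and $Q''=\iint(\Delta u)^2$. Hence
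$$\lambda:=g'(t)=\mathbb EX=-\mathbb EV,\qquad\sigma^2:=-g''(t)=\operatorname{Var}V,\qquad\mathbb EZ=0.$$

Let $Y$ have density proportional to $\mathbf 1_A(y)e^{-\|x-y\|^2/(2t)}$. Differentiating under the integral gives
$$\nabla\psi=\frac{\operatorname{mean}(Y)-x}{t},\qquad\nabla^2\psi=-\frac It+\frac{\operatorname{Cov}(Y)}{t^2}\succeq-\frac It .$$
For each bounded $A$, therefore, $\nabla\psi$ grows at most linearly and $\nabla^2\psi$ is bounded, while $u$ has Gaussian decay. This justifies the integrations by parts below.

For a scalar function $F$,
$$\operatorname{div}(u^2F\,\nabla\psi)=u^2(FZ+\nabla F\cdot\nabla\psi).$$
Taking $F=X$ and integrating gives
$$\mathbb E[XZ]=-2\,\mathbb E\big[\nabla\psi^{T}\nabla^2\psi\,\nabla\psi\big]\le\frac{2\lambda}t. \tag{3}$$
Taking $F=\tilde\zeta(\psi)$, where $\tilde\zeta$ is bounded with a bounded continuous derivative $\zeta$, gives
$$\mathbb E[\zeta(\psi)X]=-\mathbb E[\tilde\zeta(\psi)Z]. \tag{4}$$

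By Plancherel's theorem, $\int(\Delta u)^2=\int\|\nabla^2u\|_F^2$. Also $\nabla^2u/u=\nabla^2\psi+\nabla\psi\nabla\psi^T$. With the equality in (3), this yields
$$\mathbb EV^2=\mathbb E\|\nabla^2\psi\|_F^2-\mathbb E[XZ]+\mathbb EX^2=\mathbb E\|\nabla^2\psi\|_F^2-\mathbb E[XV].$$
Since $\mathbb E\Delta\psi=-2\lambda$, we obtain
$$J:=\mathbb E[VZ]=\mathbb E\|\nabla^2\psi\|_F^2\ \ge\ \frac{(\mathbb E\Delta\psi)^2}m=\frac{4\lambda^2}m. \tag{5}$$

Let $D^2=\mathbb EZ^2=J+\mathbb E[XZ]$. Since $\mathbb EZ=0$, Cauchy–Schwarz and (3) give
$$J\le\sigma D,\qquad D^2\le J+\frac{2\lambda}t,\qquad\text{and hence}\qquad D\le\sigma+\sqrt{2\lambda/t}. \tag{6}$$

All these expectations are finite. Indeed, the same calculation for a single set gives $\|uZ\|_{L^2}\le\|\Delta u\|_{L^2}+\sqrt{2/t}\,\|\nabla u\|_{L^2}$, and the right side is square-integrable with respect to $\pi$.

### A.4 Proof of Lemma 4.3

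By (6), $\sigma^2\ge J^2/(J+2\lambda/t)$, and the right side increases with $J$. Since $\kappa=\lambda t$, inequality (5) reads $t^2J\ge4\kappa^2/m$. Therefore
$$t^2\sigma^2\ge\frac{(4\kappa^2/m)^2}{4\kappa^2/m+2\kappa}=\frac{8\kappa^3}{m(m+2\kappa)}.\qquad\square$$

### A.5 Proof of Lemma 4.4

**Step 1.** We show that
$$-t^2g''(t)\le\kappa(t)\quad\Longrightarrow\quad a(t)\ge\tfrac12\ln\kappa(t)-\ln8. \tag{7}$$
The hypothesis says $\sigma\le\sqrt{\lambda/t}$. For $\ell>0$, put
$$\zeta(\psi)=\frac{\ell\,(u-\ell)_+}{u^2}=(e^{-y}-e^{-2y})_+,\qquad y=\psi-\ln\ell.$$
This continuous function takes values in $[0,\frac14]$ and has integral $\frac12$. So it has an antiderivative $\tilde\zeta$ with $|\tilde\zeta|\le\frac14$.

The standard deviation of $X=Z-V$ is at most $D+\sigma$. By (4) and (6),
$$\lambda\,\mathbb E\zeta=\mathbb E[\zeta X]-\mathbb E[\zeta\,(X-\lambda)]\le\frac D4+\frac{D+\sigma}4\le\frac{3+2\sqrt2}{4}\sqrt{\lambda/t}.$$
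Thus $\mathbb E\zeta\le2/\sqrt\kappa$ for every $\ell$.

Using $\int|A|\,d\pi=1$, we get
$$Q(t/2)=\int\!\!\int_Au\,dx\,d\pi\le\ell+\iint(u-\ell)_+\,dx\,d\pi=\ell+\frac{Q(t)\,\mathbb E\zeta}\ell\le\ell+\frac{2Q(t)}{\ell\sqrt\kappa}.$$
Optimizing over $\ell$ gives $Q(t/2)^2\le8Q(t)/\sqrt\kappa$. By concavity, $a(t)\ge2g(t/2)-g(t)$, and (7) follows.

**Step 2.** For $s\in[t/2,t]$, concavity gives $\kappa(s)\ge\kappa(t)/2$. If the hypothesis of (7) holds at some such $s$, then
$$a(t)\ge a(s)\ge\tfrac12\ln\kappa(t)-\ln(8\sqrt2).$$
Otherwise $a'(s)>g'(s)\ge g'(t)$ throughout $[t/2,t]$. Then $a(t)\ge\kappa(t)/2$, which implies the same bound.

Finally, $g=a+\kappa$. If $\kappa(t)\ge g(t)/2$, we obtain $a(t)\ge\frac12\ln g(t)-\ln16$, and $\ln 16<3$. If not, then $a(t)\ge g(t)/2\ge\frac12\ln g(t)$. $\square$

### A.6 Proof of Theorem 4.5

**Impossibility.** Every function on $\mathbb R^n$ has rank at most $n$. Apply Lemma 4.2(i). Since $n\ge L^3$, we have $(1-2/L)c^{-2}\le1/\tau\le c^{-2}$.

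By concavity, $g(t)\ge(L-1)/\tau$ on $[1/\tau,1]$. Lemma 4.4 and (1) then give
$$\ln\frac1{p_1}+1\ \ge\ g(1/\tau)\ \ge\ \frac{L-1}\tau+\Big(1-\frac1\tau\Big)\Big(\frac12\ln\frac{L-1}\tau-3\Big).$$
Hence
$$\ln\frac1{p_1}\ge\frac L{c^2}+\frac{1-c^{-2}}2\ln L-O_c(1).$$

**Construction.** Use ball carving with $m=\lceil L^2\rceil$. Choose $W$ so that the value $K$ at distance $1$ satisfies $c^2K=L-\frac12\ln L+C$. For a large enough constant $C$, Lemma 4.1 gives $p(c)\le e^{-L}$. It also gives
$$p(1)\asymp K^{-1/2}e^{-K}=\Theta_c\big(e^{-L/c^2}L^{-(1-c^{-2})/2}\big).\qquad\square$$

### A.7 Proof of Theorem 4.6

Put $b=c^{-2}+c^{-4}$ and $\varepsilon_m=(\ln m/m)^{2/3}$. By the AM–GM inequality, for every $\Lambda>0$,
$$\frac{\ln m}{6\Lambda}+\frac{\ln m}{6\Lambda}+\frac{4b\Lambda^2}{3m^2}\ \ge\ b^{1/3}\varepsilon_m. \tag{8}$$
Equality holds at $\Lambda_*=(m^2\ln m/(8b))^{1/3}$.

**Upper bound.** Use ball carving with $K=\Lambda_*/c^2$ at distance $1$. By Lemma 4.1, $\ln(1/p_2)=(1+o(1))\Lambda_*$ and
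$$\ln\frac1{p_1}-\frac1{c^2}\ln\frac1{p_2}=(1-c^{-2})\Big(\frac12\ln\Lambda_*+\frac{4b\Lambda_*^3}{3m^2}\Big)+O_c(1).$$
Divide by $\ln(1/p_2)$, and use $\ln\Lambda_*=(\frac23+o(1))\ln m$ and the equality case of (8). This gives $\rho=c^{-2}+(\gamma_c+o(1))\varepsilon_m$.

**Lower bound.** Consider a family of rank at most $m$, with $n\ge m^2$. We may assume $\rho\le c^{-2}+\gamma_c\varepsilon_m$, since otherwise there is nothing to prove. Let $L=\ln(1/p_2)$.

*Step 1: $L\ge\sqrt m$ for large $m$.* If not, concatenate independent copies until $L\in[\sqrt m,2\sqrt m]$. This preserves $\rho$. Theorem 4.5, which places no restriction on rank, then gives $\rho-c^{-2}=\Omega_c(\ln m/\sqrt m)$. This contradicts the assumption.

*Step 2: the intercept is small on average.* Apply Lemma 4.2(ii) to the original family, so that $\tau=c^2(1+O(1/m))$. Put $\Lambda=g(1)=L-1$. By (1),
$$\frac1\tau\int_{1/\tau}^1\frac{a(t)}{t^2}\,dt\ \le\ \Big(\rho-\frac1\tau\Big)\Lambda+2\ =\ o(\Lambda). \tag{9}$$

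Fix a small $\delta>0$. Since $a$ is nonnegative and nondecreasing, (9) gives $a(1-\delta)=o(\Lambda)$. Concavity gives $g(t)\ge\Lambda t$ for $t\le1$. Therefore
$$g'(1-\delta)=\frac{g(1-\delta)-a(1-\delta)}{1-\delta}\ge(1-o(1))\Lambda.$$
It follows that $\kappa(s)\ge(1-o(1))\Lambda s$ for all $s\le1-\delta$.

*Step 3: the two lower bounds on $a$ add up.* The bound in Lemma 4.3 increases with $\kappa$. So for $s\le1-\delta$,
$$a'(s)\ge(8-o(1))\,\frac{\Lambda^3s^2}{m(m+2\Lambda)}.$$
Lemma 4.4 gives $a(\delta)\ge\frac12\ln(\delta\Lambda)-3$. Integrate $a'$ from $\delta$ to $\min(t,1-\delta)$, and then let $\delta\to0$ sufficiently slowly with $m$. Uniformly for $t\in[1/\tau,1]$, we obtain
$$a(t)\ge(1-o(1))\Big(\frac12\ln\Lambda+\frac{8\Lambda^3t^3}{3m(m+2\Lambda)}\Big).$$
Substitute this in (9). The additive $2$ is $o(\ln\Lambda)$, so
$$\rho-\frac1\tau\ \ge\ (1-o(1))(1-c^{-2})\Big(\frac{\ln\Lambda}{2\Lambda}+\frac{4b\Lambda^2}{3m(m+2\Lambda)}\Big).$$

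*Step 4: optimization.* The left side is $O_c(\varepsilon_m)$. The first term on the right therefore forces $\Lambda\ge m^{2/3-o(1)}$, and the second forces $\Lambda\le m^{2/3+o(1)}$. Hence $\ln\Lambda=(\frac23+o(1))\ln m$ and $m+2\Lambda=(1+o(1))m$.

By (8), $\rho-1/\tau\ge(\gamma_c-o(1))\varepsilon_m$. Since $1/\tau=c^{-2}-O(1/m)$ and $1/m=o(\varepsilon_m)$, the theorem follows. $\square$

### A.8 Proof of Theorem 5.1

Put $\alpha=m/n$.

**Upper bound.** For a difference vector $x$, let $S=\sum_k\epsilon_kx_{i_k}$. The function (2) separates the pair with probability $\mathbb E\min(1,|S|/w)$. This is nondecreasing when $x$ is scaled up, and it equals $\mathbb E|S|/w$ when $\|x\|\le c$ and $w\ge cm$. So as $w\to\infty$, the exponent tends to
$$\frac{\sup_{\|x\|=1}\mathbb E|S|}{c\,\inf_{\|x\|=1}\mathbb E|S|}.$$

For a unit vector $x$, we have $\mathbb ES^2=\alpha$ and $\mathbb ES^4\le\alpha+3\alpha^2$. Hölder's inequality gives
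$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\alpha}{\sqrt{1+3\alpha}}.$$

In the other direction, for $y^2\le2m$,
$$\mathbb E\cos\frac{yS}{\sqrt\alpha}=\Big(\frac1n\sum_j\cos\frac{yx_j}{\sqrt\alpha}\Big)^m\ge\Big(1-\frac{y^2}{2m}\Big)^m.$$
Use the formula $|r|=\frac2\pi\int_0^\infty(1-\cos ry)\,y^{-2}dy$, bounding $1-\cos$ by $2$ when $y^2>2m$. Dominated convergence gives $\mathbb E|S|\le(1+o(1))\sqrt{2\alpha/\pi}$, uniformly in $x$. The limiting exponent is thus at most $(1+o(1))\sqrt{2/(\pi\alpha)}/c$.

**Lower bound.** We may assume that exactly $m$ distinct coordinates are always read. Assign independent fair bits to the buckets. This gives a random $m$-probe function $f:\mathbb R^n\to\{0,1\}$ whose separation probabilities are half those of $h$.

Put $\delta=(1-p_1)/2$. Subdividing a segment gives $\Pr[f(x)\ne f(x+z)]\le\lceil\|z\|\rceil\,\delta$.

Let $2t=(1-n^{-1/3})/n$ and $u(x)=\mathbb E_Gf(x+\sqrt t\,G)$. Chebyshev's inequality and Cauchy–Schwarz give $\mathbb E\lceil\sqrt{2t}\,\|G\|\rceil=1+o(1)$. Hence, at every point $x$,
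$$\mathbb E_f|u-f|\le(1+o(1))\delta,\qquad\mathbb E_f[2u(1-u)]\le(1+o(1))\delta. \tag{10}$$

*Step 1: a gradient bound.* Let $I=\phi\circ\Phi^{-1}$. Fix $f$, $x$ and signs $s_1,\dots,s_n$. When $f$ is evaluated at $x+\sqrt t\,G$, the unread coordinates of $G$ remain independent standard Gaussians given the transcript. Therefore
$$\sum_js_j\,\partial_ju(x)=t^{-1/2}\,\mathbb E_G\Big[f(x+\sqrt t\,G)\sum_{j\text{ read}}s_jG_j\Big].$$
The inner sum has law $\mathcal N(0,m)$. Among events of probability $u(x)$, its integral is largest over an upper tail, where it equals $\sqrt m\,I(u(x))$. Thus
$$\|\nabla u\|_1\le\sqrt{m/t}\;I(u).$$

*Step 2: smoothing.* Define
$$\chi(y)=\sqrt\pi\int_0^y\frac{s(1-s)}{I(s)}\,ds,\qquad F=\chi(u).$$
We have $\chi(0)=0$ and $\chi(1)=\sqrt\pi\int_{\mathbb R}\Phi(1-\Phi)=1$. Concavity of $I$ gives $I(s)\ge\sqrt{2/\pi}\,\min(s,1-s)$, so $0\le\chi'\le3$. Hence
$$|F-f|\le3|u-f|,\qquad\|\nabla F\|_1\le\sqrt{\pi m/t}\;u(1-u). \tag{11}$$

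*Step 3: far pairs.* Let $R_j(x)$ indicate that coordinate $j$ is read on input $x$, and put $x'=x+ce_j$. If $f(x)\ne f(x')$, then $j$ is read on both inputs. Therefore
$$\mathbf 1\{f(x)\ne f(x')\}\le R_j(x)|f-F|(x)+R_j(x')|f-F|(x')+\int_0^c|\partial_jF(x+re_j)|\,dr.$$
Take the expectation over $f$, sum over $j$, and average $x$ over a cube whose side tends to infinity. All terms are bounded, so the shifts do not affect the limit. Using $\sum_jR_j=m$, (10) and (11), we obtain
$$\frac{n(1-p_2)}2\le(1+o(1))\Big(6m+c\sqrt{\pi mn/2}\Big)\delta.$$
Since $\alpha\to0$ and $c>1$, this says
$$1-p_2\le(1+o(1))\,c\sqrt{\pi\alpha/2}\;(1-p_1).$$

Finally, some coordinate $j$ is read on input $0$ with probability at most $\alpha$. The pair $0,\ ce_j$ then shows that $p_2\ge1-\alpha$, so $\ln(1/p_2)\le(1-p_2)/(1-\alpha)$. Together with $\ln(1/p_1)\ge1-p_1$, this gives
$$\rho\ge(1-o(1))\,\frac1c\sqrt{\frac{2}{\pi\alpha}}.\qquad\square$$
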